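# On Strong Approximation for Binscatter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform inference for binscatter rests on a Gaussian strong approximation of its $t$-statistic process, due to Cattaneo, Crump, Farrell and Feng (2024). We give a short, elementary proof of that theorem in its general form: quantile knots, covariate adjustment, any degree, smoothness and derivative, any number $\nu>2$ of moments, and the original rate condition. The Gaussian vector is constructed explicitly, by one scalar quantile transform per observation. The proof uses no strong invariance principle, no empirical process theory, and no spline approximation theorem.

## Introduction

A binscatter summarizes a regression by cutting the regressor at its sample quantiles and fitting a constant, or a low-degree polynomial, in each of the $J$ bins. Questions about the shape of the regression function concern all bins at once, so they call for a distributional approximation to the whole fitted curve. Cattaneo, Crump, Farrell and Feng (2024, CCFF hereafter) supply one. Their Theorem 2, stated in general form as Theorems SA-3.5 and SA-3.6 of their online appendix, couples the $t$-statistic process to a conditionally Gaussian process that can be simulated.

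Their proof draws on several substantial theories. The coupling comes from Sakhanenko's (1991) strong invariance principle, a result of Komlós–Major–Tusnády type. The random knots are handled by maximal inequalities for VC-type classes indexed by all quasi-uniform partitions. The bias is handled by spline approximation theorems and the sup-norm stability of spline projections (Huang, 2003).

In this paper we prove the same theorem without those tools. Three observations replace them.

1. *Only bin totals need to be coupled.* A Gaussian plus one bounded summand is turned back into an exact Gaussian by a quantile transform. The mean value theorem bounds the displacement, and the displacements within a bin telescope to a logarithm.
2. *Quantile bins are locally equally spaced.* The rate condition tolerates errors of order $1/J$. The sample and population partitions can therefore both be compared with a uniform grid, and the Gram matrices become Riemann sums.
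3. *The estimator reproduces polynomials, with geometrically decaying weights.* Taylor's theorem then bounds the bias.

Beyond basic probability and linear algebra, we quote only Bernstein's inequality, Rosenthal's inequality, and the fact that B-splines form a basis. No lemma of CCFF is used.

After a review of earlier work, Section 1 defines the estimator and Section 2 states the theorem. Section 3 states five lemmas, and Section 4 concludes. The Appendix proves everything in the order stated.

### Related Literature

The closest proof is that of CCFF, whose coupling step follows Cattaneo, Farrell and Feng (2020). The other approaches known to us do not deliver the same statement. Yurinskii's coupling leads to the conditions $J^5/n\to0$ (Belloni et al., 2015) or $J^3/n\to0$ (Cattaneo, Feng and Shigida, 2024), up to logarithms. Its higher-order version (Cattaneo, Masini and Underwood, 2026) generally needs a non-Gaussian target when the errors are skewed. Cattaneo and Yu (2024) obtain nearly optimal rates for piecewise constant fits by a Hungarian construction. Chernozhukov, Chetverikov and Kato (2014) and Neumeyer, Rabe and Trabs (2025) approximate the supremum only.

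The idea of absorbing summands one at a time into a growing Gaussian, at a logarithmic total transportation cost, is due to Zhai (2018). He treats identically distributed vectors and quadratic cost, using Talagrand's transportation inequality. Bonis (2020) treats higher-order costs by Stein's method, and Fang, Koike and Su (2026) treat martingales by a Lindeberg argument with an added Gaussian. Our Lemma 2 belongs to this family, and we claim no novelty for its rate. What we add is that regression scores have rank-one covariances, so each step is one-dimensional and reduces to calculus.

Several smaller devices are also borrowed. The log-determinant telescoping goes back to Lai and Wei (1982). The decay of banded inverses is Demko's (1977), and we prove it by the polynomial idea of Demko, Moss and Smith (1984). The bias argument is the usual one for local polynomials (Tsybakov, 2009). The decomposition used for the controls is that of CCFF and Cattaneo, Jansson and Newey (2018). The bound on matrix square roots is a case of an inequality of van Hemmen and Ando (1980). Each is proved below in the form needed.

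## 1 Binscatter with Covariate Adjustment

The data $\mathbf D=\{(y_i,x_i,\mathbf w_i'):1\le i\le n\}$ are i.i.d., with $\mathbf w_i\in\mathbb R^d$ and
$$y_i=\mu_0(x_i)+\mathbf w_i'\boldsymbol\gamma_0+\epsilon_i,\qquad \mathbb E[\epsilon_i|x_i,\mathbf w_i]=0 .$$
Fix integers $0\le s,v\le p$. Write $\mathbf X=(x_1,\dots,x_n)$, and let $\mathbb E_n$ denote the sample average.

**Assumption 1.**

(i) $x_i$ takes values in a compact interval $\mathcal X$. Its distribution function $F$ has a density $f$ that is Lipschitz and bounded away from zero on $\mathcal X$. The function $\mu_0$ has $p+1$ continuous derivatives.

(ii) $\sigma^2(x)=\mathbb E[\epsilon_i^2|x_i=x]$ is Lipschitz and bounded away from zero. Both $\mathbb E[\epsilon_i^2|x_i,\mathbf w_i]$ and $\mathbb E[|\epsilon_i|^\nu+\|\mathbf w_i\|^\nu\,|\,x_i]$ are bounded, for some $\nu>2$.

(iii) $\mathbb E[\mathbb V[\mathbf w_i|x_i]]$ is positive definite.

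These conditions follow from those in CCFF's appendix, and from those in their main text with $\nu=4$. No smoothness of $\mathbb E[\mathbf w_i|x_i=x]$ is needed.

**Bins.** Put $m=n/J$, $k_0=1$, and $k_j=\lfloor jm\rfloor$ for $1\le j\le J$. The knots are the order statistics $\hat\tau_j=x_{(k_j)}$. Bin $j$ is $[\hat\tau_{j-1},\hat\tau_j)$, the last bin being closed. It has width $\hat h_j$ and local coordinate $z=(x-\hat\tau_{j-1})/\hat h_j$.

**Basis.** Let $\boldsymbol\psi(z)=(1,z,\dots,z^p)'$. The vector $\widehat{\mathbf b}_0(x)$ has $J$ blocks of length $p+1$. On bin $j$, its $j$th block is $\sqrt J\boldsymbol\psi(z)$ and the others vanish. For $s=0$, set $\widehat{\mathbf b}=\widehat{\mathbf b}_0$. For $s\ge1$, let $\widehat{\mathbf b}$ be $\sqrt J$ times the vector of B-splines of degree $p$ whose interior knots have multiplicity $p+1-s$. In both cases $\widehat{\mathbf b}=\widehat{\mathbf T}\widehat{\mathbf b}_0$ for a matrix $\widehat{\mathbf T}$ with $K=(p+1)J-s(J-1)$ rows.

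We adopt two standard conventions. The end knots have multiplicity $p+1$. The first and last polynomial pieces are continued to the ends of $\mathcal X$, so that the estimator is defined on all of $\mathcal X$.

The same construction with the population quantiles $\tau_j=F^{-1}(j/J)$ gives $h_j$, $\mathbf b$ and $\mathbf T$.

**Estimator.** Let $(\widehat{\boldsymbol\beta},\widehat{\boldsymbol\gamma})$ be the least squares coefficients of $y_i$ on $(\widehat{\mathbf b}(x_i),\mathbf w_i)$, with residuals $\hat\epsilon_i$, and let $\hat\mu=\widehat{\mathbf b}'\widehat{\boldsymbol\beta}$. For an evaluation point $\mathbf w$ and an estimate $\widehat{\mathbf w}$ of it, define
$$\Upsilon_0^{(v)}(x)=\mu_0^{(v)}(x)+\mathbb 1(v=0)\,\mathbf w'\boldsymbol\gamma_0,\qquad \widehat\Upsilon^{(v)}(x)=\hat\mu^{(v)}(x)+\mathbb 1(v=0)\,\widehat{\mathbf w}'\widehat{\boldsymbol\gamma}.$$
Standard errors are built from
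$$\begin{aligned}
\widehat{\mathbf Q}&=\mathbb E_n[\widehat{\mathbf b}(x_i)\widehat{\mathbf b}(x_i)'],&
\widehat{\boldsymbol\Sigma}&=\mathbb E_n[\widehat{\mathbf b}(x_i)\widehat{\mathbf b}(x_i)'\hat\epsilon_i^2],&
\widehat{\boldsymbol\Gamma}&=\widehat{\mathbf Q}^{-1}\widehat{\boldsymbol\Sigma}^{1/2},\\
\mathbf Q_0&=\mathbb E[\mathbf b(x_i)\mathbf b(x_i)'],&
\boldsymbol\Sigma_0&=\mathbb E[\mathbf b(x_i)\mathbf b(x_i)'\epsilon_i^2],&
\boldsymbol\Gamma_0&=\mathbf Q_0^{-1}\boldsymbol\Sigma_0^{1/2},
\end{aligned}$$
through $\widehat\Omega(x)=\|\widehat{\boldsymbol\Gamma}'\widehat{\mathbf b}^{(v)}(x)\|^2$ and $\Omega(x)=\|\boldsymbol\Gamma_0'\widehat{\mathbf b}^{(v)}(x)\|^2$. The proofs show that all inverses exist with probability tending to one.

## 2 Uniform Distributional Approximation

The $t$-statistic process and its two Gaussian counterparts are
$$T_p(x)=\frac{\widehat\Upsilon^{(v)}(x)-\Upsilon_0^{(v)}(x)}{\sqrt{\widehat\Omega(x)/n}},\qquad
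Z_p(x;\mathbf N)=\frac{\widehat{\mathbf b}^{(v)}(x)'\boldsymbol\Gamma_0\mathbf N}{\sqrt{\Omega(x)}},\qquad
\widehat Z_p(x;\mathbf N)=\frac{\widehat{\mathbf b}^{(v)}(x)'\widehat{\boldsymbol\Gamma}\mathbf N}{\sqrt{\widehat\Omega(x)}} .$$

**Theorem 1 (Feasible Strong Approximation; CCFF).** *Let Assumption 1 hold, and let $a_n>0$ be bounded away from zero. Suppose that $\|\widehat{\mathbf w}-\mathbf w\|=o_{\mathbb P}(a_n^{-1}\sqrt{J/n})$ and*
$$\frac{J(\log J)^2}{n^{1-2/\nu}}+\frac1J+\frac n{J^{2p+3}}=o(a_n^{-2}).\tag{1}$$

*(i) Adjoin $(p+1)J$ independent standard normal variables to the probability space. Then there is $\mathbf N\sim\mathsf N(\mathbf 0,\mathbf I_K)$, independent of $\mathbf X$, such that for every $\xi>0$,*
$$\mathbb P\Big(\sup_{x\in\mathcal X}|T_p(x)-Z_p(x;\mathbf N)|>\xi a_n^{-1}\Big)=o(1).$$

*(ii) If $\mathbf N^\star\sim\mathsf N(\mathbf 0,\mathbf I_K)$ is independent of $\mathbf D$, then for every $\xi>0$,*
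$$\mathbb P\Big(\sup_{x\in\mathcal X}|\widehat Z_p(x;\mathbf N^\star)-Z_p(x;\mathbf N^\star)|>\xi a_n^{-1}\,\Big|\,\mathbf D\Big)=o_{\mathbb P}(1).$$

*Both parts remain true if $\widehat{\mathbf b}^{(v)}$ is replaced by $\mathbf T\widehat{\mathbf b}_0^{(v)}$ in the numerator of $Z_p$.*

The last sentence gives CCFF's Theorems SA-3.5 and SA-3.6. Their Theorem 2 is the case $\nu=4$, $s=p$, $\mathbf w=\mathbb E[\mathbf w_i]$ and $\widehat{\mathbf w}=\mathbb E_n[\mathbf w_i]$. There the condition on $\widehat{\mathbf w}$ holds automatically, because $n^{-1/2}=J^{-1/2}\sqrt{J/n}$.

**Remark 1 (The two Gaussian vectors).** CCFF write $Z_p(x)$ in both parts. In part (ii) it must be driven by $\mathbf N^\star$, as it is in their proof. Indeed, given $\mathbf D$, $T_p(x)$ is a constant and $\widehat Z_p(x;\mathbf N^\star)$ is standard normal, so no single variable is close to both. The two parts are linked by the fact that $Z_p(\cdot\,;\mathbf N)$ and $Z_p(\cdot\,;\mathbf N^\star)$ have the same law given $\mathbf X$.

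## 3 Technical Lemmas

### 3.1 Notation and Quoted Results

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced matrix norms. The relations $\lesssim$, $\asymp$ and $O(\cdot)$ hold for large $n$. Their constants are nonrandom and depend only on $p$, $\nu$ and the distribution of the data. In particular, they are uniform over bins, observations and $x\in\mathcal X$.

Two rates recur:
$$\delta=n^{1/\nu}\sqrt{\frac{\log n}{m}}+\frac1J,\qquad r=\frac1{\sqrt n}+\frac1{J^{p+1}} .$$
Condition (1) forces $J\to\infty$, $m\to\infty$ and $\log n\asymp\log J$. It therefore gives
$$\delta\sqrt{\log n}+r\sqrt m=o(a_n^{-1})=o(1).\tag{2}$$

We quote three results. In the first two, $\zeta_1,\dots,\zeta_l$ are independent and centered, and $V=\sum_i\mathbb E\zeta_i^2$.

* **Bernstein** (Boucheron, Lugosi and Massart, 2013, Chapter 2). If $|\zeta_i|\le B$, then $\mathbb P(\sum_i\zeta_i\ge t)\le\exp\{-t^2/(2V+2Bt/3)\}$ for $t>0$.
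* **Rosenthal** (1970). For $\nu>2$, $\mathbb E|\sum_i\zeta_i|^\nu\le C_\nu(\sum_i\mathbb E|\zeta_i|^\nu+V^{\nu/2})$.
* **B-splines** (de Boor, 2001, Chapter IX). List the knots with multiplicity as $t_1\le t_2\le\cdots$. Put $B_{k,0}=\mathbb 1_{[t_k,t_{k+1})}$ and
$$B_{k,q}(x)=\frac{x-t_k}{t_{k+q}-t_k}B_{k,q-1}(x)+\frac{t_{k+q+1}-x}{t_{k+q+1}-t_{k+1}}B_{k+1,q-1}(x),\tag{3}$$
dropping terms with a zero denominator. Then $B_{1,p},\dots,B_{K,p}$ form a basis of the piecewise polynomials of degree at most $p$ with $s-1$ continuous derivatives.

### 3.2 Gaussian Coupling

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The first lemma absorbs a single summand into a Gaussian.

**Lemma 1 (One Summand).** *Let $\eta$ be centered, with variance $\omega$ and $|\eta|\le\alpha\le1$. Let $Z\sim\mathsf N(0,1)$ be independent of $\eta$, and let $\Psi$ be the distribution function of $Z+\eta$. Then $\widetilde Z=\Phi^{-1}(\Psi(Z+\eta))$ is standard normal and, for an absolute constant $C$,*
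$$\big|Z+\eta-\sqrt{1+\omega}\,\widetilde Z\big|\le C\alpha\,\omega\,e^{3|\widetilde Z|}.$$

The second lemma iterates the first.

**Lemma 2 (One Bin).** *Let $\eta_1,\dots,\eta_l$ be independent and centered, with $|\eta_k|\le1$ and variances $\omega_k$. Let $\mathbf c_1,\dots,\mathbf c_l\in\mathbb R^{p+1}$ be nonrandom, with $0<\|\mathbf c_k\|\le1$. Let $\mathbf G_0\sim\mathsf N(\mathbf 0,\mathbf I_{p+1})$ be independent of the $\eta_k$. Then there is an explicit function $\mathbf G$ of $(\mathbf G_0,\eta_1,\dots,\eta_l)$ such that*
$$\mathbf G\sim\mathsf N\Big(\mathbf 0,\ \mathbf I+\sum_k\omega_k\mathbf c_k\mathbf c_k'\Big),\qquad
\Big(\mathbb E\Big\|\mathbf G-\sum_k\mathbf c_k\eta_k\Big\|^\nu\Big)^{1/\nu}\le C_{p,\nu}\log(1+l).$$

**Remark 2 (Comparison with the literature).** A strong invariance principle couples all partial sums to one Gaussian process. The intermediate vectors in the proof of Lemma 2 are each Gaussian, but need not be jointly Gaussian. Theorem 1 uses only the last of them, which is why no dyadic construction is needed.

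### 3.3 Quantile Bins and Linearization

Lemmas 3–5 assume the conditions of Theorem 1. Let $I_j$ index the observations in bin $j$, so that $|I_j|=m+O(1)$ almost surely. Let $z_i\in[0,1]$ be the local coordinate of $x_i$, and put
$$\boldsymbol\psi_i=\boldsymbol\psi(z_i),\qquad
\bar{\boldsymbol\Sigma}=\mathbb E_n[\widehat{\mathbf b}(x_i)\widehat{\mathbf b}(x_i)'\sigma^2(x_i)],\qquad
\mathbf S=\sqrt n\,\mathbb E_n[\widehat{\mathbf b}(x_i)\epsilon_i].$$
For any numbers $\zeta_i$, the definition of the basis gives the block-diagonal representation
$$\mathbb E_n[\widehat{\mathbf b}(x_i)\widehat{\mathbf b}(x_i)'\zeta_i]
=\widehat{\mathbf T}\,\operatorname{diag}_{j\le J}\Big(\frac1m\sum_{i\in I_j}\boldsymbol\psi_i\boldsymbol\psi_i'\zeta_i\Big)\widehat{\mathbf T}'.\tag{4}$$

**Lemma 3 (Partition and Basis).** *For large $n$, $\widehat{\mathbf T}$ has full row rank almost surely. Moreover, there are events $\mathcal E_n$, determined by $\mathbf X$ and with $\mathbb P(\mathcal E_n)\to1$, on which the following hold.*

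*(i) Every bin, including its continuation, has length $O(1/J)$. For $0\le v\le p$, the vectors $\widehat{\mathbf b}^{(v)}(x)$ and $\widehat{\mathbf b}_0^{(v)}(x)$ have at most $p+1$ nonzero entries and norm $\asymp J^{1/2+v}$.*

*(ii) $\|\widehat{\mathbf T}\|+\|\widehat{\mathbf T}\|_\infty\lesssim1$ and $\|\widehat{\mathbf T}-\mathbf T\|\lesssim\delta$.*

*(iii) The eigenvalues of $\mathbf Q_0$ and $\boldsymbol\Sigma_0$ are $\asymp1$, and $\|\widehat{\mathbf Q}-\mathbf Q_0\|+\|\bar{\boldsymbol\Sigma}-\boldsymbol\Sigma_0\|\lesssim\delta$.*

*(iv) $|[\widehat{\mathbf Q}^{-1}]_{kl}|\lesssim\theta^{|k-l|}$ for a constant $\theta\in(0,1)$. In particular, $\|\widehat{\mathbf Q}^{-1}\|_\infty\lesssim1$.*

Given $\mathbf X$ the bins are fixed, so the remaining maxima require only a union bound.

**Lemma 4 (Bin Averages).** *If $\zeta_1,\dots,\zeta_n$ are independent given $\mathbf X$ and $\mathbb E[|\zeta_i|^{\nu/2}|\mathbf X]\lesssim1$, then*
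$$\max_{j\le J}\Big|\frac1m\sum_{i\in I_j}(\zeta_i-\mathbb E[\zeta_i|\mathbf X])\Big|=O_{\mathbb P}(\delta).$$

The last lemma removes the bias and the controls.

**Lemma 5 (Linearization).** *We have $\|\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0\|=O_{\mathbb P}(r)$ and, for $0\le v\le p$,*
$$\sup_{x\in\mathcal X}\Big|\hat\mu^{(v)}(x)-\mu_0^{(v)}(x)-n^{-1/2}\,\widehat{\mathbf b}^{(v)}(x)'\widehat{\mathbf Q}^{-1}\mathbf S\Big|=O_{\mathbb P}(J^vr).$$

## 4 Conclusion

Given the regressor, the leading stochastic term of a binscatter is a linear function of $J$ independent sums of fixed dimension. Each sum can be coupled to a Gaussian by scalar quantile transforms, accurately enough for the rate in CCFF's theorem at every $\nu>2$. The rest of the theorem follows from the near-equal spacing of neighboring quantiles and from polynomial reproduction.

## Appendix: Proofs

### A.1 Proof of Lemma 1

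The function $\Psi(y)=\mathbb E\Phi(y-\eta)$ is continuous, so $\widetilde Z$ is standard normal. Fix $y$, and define $z$ by $\Phi(z)=\Psi(y)$. Since $\Phi(y-\alpha)\le\Psi(y)\le\Phi(y+\alpha)$, we have $|y-z|\le\alpha$.

We compute $\Psi(y)-\Phi(y)$ in two ways. By Taylor's theorem, $\mathbb E\eta=0$ and the intermediate value theorem, it equals $\frac\omega2\phi'(y_1)=-\frac\omega2y_1\phi(y_1)$ for some $y_1$ with $|y_1-y|\le\alpha$. By the mean value theorem, it equals $(z-y)\phi(y_2)$ for some $y_2$ between $y$ and $z$. Hence
$$y-z=\frac\omega2\,y_1e^{t},\qquad t=\frac{y_2^2-y_1^2}2 .$$
Here $|y_1-z|\le2\alpha$ and $|t|\le\alpha(2|z|+3)$. The inequality $|e^t-1|\le|t|e^{|t|}$ gives $|y_1e^t-z|\le C\alpha e^{3|z|}$, and so
$$|y-(1+\omega/2)z|\le C\alpha\omega e^{3|z|}.$$
Finally, $0\le1+\omega/2-\sqrt{1+\omega}\le\omega^2\le\alpha\omega$. Take $y=Z+\eta$. ∎

### A.2 Proof of Lemma 2

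Let $\mathbf V_k=\mathbf I+\sum_{i\le k}\omega_i\mathbf c_i\mathbf c_i'$. Suppose that $\mathbf G_{k-1}\sim\mathsf N(\mathbf 0,\mathbf V_{k-1})$ has been built from $\mathbf G_0,\eta_1,\dots,\eta_{k-1}$. Split off its component along $\mathbf c_k$ by setting
$$\alpha_k=(\mathbf c_k'\mathbf V_{k-1}^{-1}\mathbf c_k)^{1/2}\in(0,1],\qquad
Z_k=\frac{\mathbf c_k'\mathbf V_{k-1}^{-1}\mathbf G_{k-1}}{\alpha_k},\qquad
\mathbf R_k=\mathbf G_{k-1}-\frac{\mathbf c_k}{\alpha_k}Z_k .$$
Then $Z_k$ is standard normal. The vector $\mathbf R_k$ is jointly Gaussian with $Z_k$, is uncorrelated with it, and has covariance $\mathbf V_{k-1}-\mathbf c_k\mathbf c_k'/\alpha_k^2$. Thus $\mathbf R_k$, $Z_k$ and $\eta_k$ are independent, and
$$\mathbf G_{k-1}+\mathbf c_k\eta_k=\mathbf R_k+\frac{\mathbf c_k}{\alpha_k}(Z_k+\alpha_k\eta_k).$$
Apply Lemma 1 to $Z_k+\alpha_k\eta_k$ to obtain $\widetilde Z_k$, and define
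$$\mathbf G_k=\mathbf R_k+\frac{\mathbf c_k}{\alpha_k}\sqrt{1+\alpha_k^2\omega_k}\;\widetilde Z_k .$$
Since $\widetilde Z_k$ is standard normal and independent of $\mathbf R_k$, we have $\mathbf G_k\sim\mathsf N(\mathbf 0,\mathbf V_k)$. Lemma 1 also gives
$$\|\mathbf G_k-\mathbf G_{k-1}-\mathbf c_k\eta_k\|\le C\alpha_k^2\omega_k\,e^{3|\widetilde Z_k|}.$$

Put $\mathbf G=\mathbf G_l$. By Minkowski's inequality, the $L^\nu$ norm of $\mathbf G-\sum_k\mathbf c_k\eta_k$ is at most $C_{p,\nu}(1+\sum_k\alpha_k^2\omega_k)$, where the first term accounts for $\mathbf G_0$. Now $\det\mathbf V_k=(1+\alpha_k^2\omega_k)\det\mathbf V_{k-1}$, and $t\le2\log(1+t)$ on $[0,1]$. Therefore
$$\sum_k\alpha_k^2\omega_k\le2\log\det\mathbf V_l\le2(p+1)\log(1+l).\qquad∎$$

### A.3 Proof of Lemma 3

**Step 1: Spacings.** Let $U_i=F(x_{(i)})$ and $U_0=0$. Uniform spacings are exchangeable, so $U_i-U_k$ has the law of $U_l$ with $l=i-k$. The event $U_l\le u$ says that a $\mathsf{Binomial}(n,u)$ count is at least $l$. Bernstein's inequality therefore gives
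$$\mathbb P(|nU_l-l|>t)\le2\exp\{-t^2/(2l+3t)\},$$
which is at most $2n^{-4}$ for $t=15\sqrt l\log n$. Also $\mathbb P(n(1-U_n)>\log n)\le1/n$. Let $\mathcal E_n$ be the event that $n(1-U_n)\le\log n$ and
$$|n(U_i-U_k)-(i-k)|\le15\sqrt{i-k}\,\log n\qquad\text{for all }0\le k<i\le n.$$
Then $\mathbb P(\mathcal E_n)\to1$, and we work on $\mathcal E_n$.

Note that $m^{-1/2}\log n\lesssim\delta$. For $k_{j-1}\le i\le k_j$ we thus have
$$U_i=\frac jJ+O(\delta),\qquad J(U_i-U_{k_{j-1}})=\frac{i-k_{j-1}}m+O(\delta).$$
The derivative $(F^{-1})'=1/(f\circ F^{-1})$ is Lipschitz, so the mean value theorem gives
$$x_{(i)}=\tau_j+O(\delta),\qquad Jf(\tau_j)(x_{(i)}-\hat\tau_{j-1})=\frac{i-k_{j-1}}m+O(\delta).\tag{5}$$
Taking $i=k_j$, and applying the mean value theorem also to $h_j$, we get
$$Jf(\tau_j)\hat h_j=1+O(\delta),\qquad Jf(\tau_j)h_j=1+O(\delta).\tag{6}$$
The parts of $\mathcal X$ outside $[x_{(1)},x_{(n)}]$ have length $O(\log n/n)=o(1/J)$. Hence all bins have length $O(1/J)$, and the local coordinate stays in $[-1,2]$ on $\mathcal X$.

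**Step 2: The basis.** On bin $j$, only the entries of $\widehat{\mathbf b}$ with indices in the window
$$(j-1)(p+1-s)+\{1,\dots,p+1\}\tag{7}$$
can be nonzero. This follows from the definition if $s=0$, and from (3) otherwise. Write these entries as $\sqrt J\,\widehat{\mathbf A}_j\boldsymbol\psi(z)$. They span the polynomials of degree at most $p$ on the bin, so the square matrix $\widehat{\mathbf A}_j$ is invertible.

Thus $\widehat{\mathbf T}=\mathbf E\operatorname{diag}_j(\widehat{\mathbf A}_j)$, where the zero-one matrix $\mathbf E$ sends block $j$ to window $j$. Likewise $\mathbf T=\mathbf E\operatorname{diag}_j(\mathbf A_j)$. Each index lies in at least one window and at most $p+1$ windows. So $\mathbf E\mathbf E'$ is diagonal with entries in $[1,p+1]$, and $\|\mathbf E\|_\infty\le p+1$. In particular, $\widehat{\mathbf T}$ has full row rank whenever the knots are distinct, whether or not $\mathcal E_n$ occurs.

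If $s=0$, then $\widehat{\mathbf A}_j=\mathbf A_j=\mathbf I$. Otherwise, write (3) in the coordinate $z$. It shows that $\widehat{\mathbf A}_j$ is a smooth function of the positive ratios $\hat h_k/\hat h_j$ with $|k-j|\le p$, and that $\mathbf A_j$ is the same function of the ratios $h_k/h_j$. This function comes from a fixed finite list, since it depends on $j$ only through the position of any nearby end knot.

By (6), all these ratios are $1+O(\delta)$. Hence $\widehat{\mathbf A}_j$ and $\mathbf A_j$ are both within $O(\delta)$ of the corresponding matrix for equally spaced knots, which is one of finitely many invertible matrices. This proves (ii). It also shows that the singular values of $\widehat{\mathbf A}_j$ and the eigenvalues of $\mathbf T\mathbf T'$ are $\asymp1$.

On bin $j$ we have $\|\widehat{\mathbf b}^{(v)}(x)\|=\sqrt J\,\hat h_j^{-v}\|\widehat{\mathbf A}_j\boldsymbol\psi^{(v)}(z)\|$. The vector $\boldsymbol\psi^{(v)}(z)$ is bounded and has an entry equal to $v!$. This proves (i), with $\widehat{\mathbf b}_0$ being the case $s=0$.

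**Step 3: Gram matrices.** Let $\mathbf H=\int_0^1\boldsymbol\psi(z)\boldsymbol\psi(z)'dz$, a fixed positive definite matrix, and let $g=1$ or $g=\sigma^2$. By (5) and (6), the local coordinates in bin $j$ are $0,1/m,2/m,\dots$, up to errors of order $\delta$. Comparing a Riemann sum with its integral,
$$\frac1m\sum_{i\in I_j}\boldsymbol\psi_i\boldsymbol\psi_i'g(x_i)=g(\tau_j)\mathbf H+O(\delta).$$
The population version of (4) has $\mathbf T$ in place of $\widehat{\mathbf T}$. By (6), its $j$th block is
$$Jh_j\int_0^1\boldsymbol\psi(z)\boldsymbol\psi(z)'\,(gf)(\tau_{j-1}+h_jz)\,dz=g(\tau_j)\mathbf H+O(\delta).$$
Together with Step 2, these two expansions give (iii).

**Step 4: The inverse.** By (iii), the eigenvalues of $\widehat{\mathbf Q}$ lie in a fixed interval $[c,C]$ with $0<c<C$. Hence
$$\widehat{\mathbf Q}^{-1}=C^{-1}\sum_{t\ge0}(\mathbf I-\widehat{\mathbf Q}/C)^t,$$
and the $t$th power has norm at most $(1-c/C)^t$. By (7), $\widehat{\mathbf Q}$ vanishes more than $p$ places from the diagonal, so the $(k,l)$ entry of that power vanishes unless $|k-l|\le pt$. This gives (iv) with $\theta=(1-c/C)^{1/(p+1)}$. ∎

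### A.4 Proof of Lemma 4

Fix $\lambda\ge1$ and let $B=\lambda n^{2/\nu}$, so that $B\log n/m\le\lambda\delta^2$. Except with probability $O(\lambda^{-\nu/2})$, every $\zeta_i$ equals its truncation $\zeta_i\mathbb 1(|\zeta_i|\le B)$. Truncation changes each conditional mean by $O(B^{1-\nu/2})=O(B/n)=O(\lambda\delta)$. The truncated variables have conditional variance at most $B\,\mathbb E[|\zeta_i|\,|\,\mathbf X]\lesssim B$.

Apply Bernstein's inequality given $\mathbf X$, with a union bound over the $J\le n$ bins. With probability $1-o(1)$, every centered bin average of the truncated variables is
$$O\big(\sqrt{B\log n/m}+B\log n/m\big)=O(\lambda\delta).$$
Since $\lambda$ can be taken arbitrarily large, the lemma follows. ∎

### A.5 Proof of Lemma 5

Work on $\mathcal E_n$, and put $\ell_i(x)=\widehat{\mathbf b}^{(v)}(x)'\widehat{\mathbf Q}^{-1}\widehat{\mathbf b}(x_i)/n$. The normal equations give
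$$\hat\mu^{(v)}(x)=\sum_i\ell_i(x)\mu_0(x_i)+n^{-1/2}\,\widehat{\mathbf b}^{(v)}(x)'\widehat{\mathbf Q}^{-1}\mathbf S-\sum_i\ell_i(x)\mathbf w_i'(\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0).\tag{8}$$
Indices in windows $j$ and $k$ of (7) differ by at least $|j-k|-p$. So Lemma 3(i) and (iv) give
$$|\ell_i(x)|\lesssim J^vm^{-1}\theta^{|j-k|}\qquad\text{for }x\text{ in bin }j\text{ and }i\in I_k.\tag{9}$$

**Step 1: Bias.** Let $\pi$ be the Taylor polynomial of degree $p$ of $\mu_0$ at $x$. It lies in the span of $\widehat{\mathbf b}$, so $\sum_i\ell_i(x)\pi(x_i)=\pi^{(v)}(x)=\mu_0^{(v)}(x)$. Subtracting this identity and using (9),
$$\Big|\sum_i\ell_i(x)\mu_0(x_i)-\mu_0^{(v)}(x)\Big|\lesssim J^v\sum_k\theta^{|j-k|}\Big(\frac{1+|j-k|}J\Big)^{p+1}\lesssim J^{v-p-1}.\tag{10}$$

**Step 2: Controls.** Let $\mathbf W$ have rows $\mathbf w_i'$, and write $\mathbf W=\mathbf W_0+\mathbf W_1$ with $\mathbf W_0=\mathbb E[\mathbf W|\mathbf X]$. Let $\mathbf M$ be the projection that returns residuals from a regression on $\widehat{\mathbf b}(x_i)$. In the semidefinite order,
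$$\mathbf W'\mathbf M\mathbf W\succeq\mathbf W_1'\mathbf W_1-\mathbf W_1'(\mathbf I-\mathbf M)\mathbf W_1+\mathbf W_0'\mathbf M\mathbf W_1+\mathbf W_1'\mathbf M\mathbf W_0 .$$
The first term, divided by $n$, converges to $\mathbb E[\mathbb V[\mathbf w_i|x_i]]$ by the law of large numbers. Given $\mathbf X$, the rows of $\mathbf W_1$ are independent and centered with bounded variances, and $\mathbf W_0$ has bounded entries. Hence the positive semidefinite matrix $\mathbf W_1'(\mathbf I-\mathbf M)\mathbf W_1$ has expected trace $O(K)=o(n)$, and the entries of the last two terms have mean zero and variance $O(n)$. It follows that $\|(\mathbf W'\mathbf M\mathbf W)^{-1}\|=O_{\mathbb P}(1/n)$.

Let $\boldsymbol\mu$ and $\boldsymbol\epsilon$ have entries $\mu_0(x_i)$ and $\epsilon_i$. Then
$$\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0=\boldsymbol\Lambda\mathbf M\boldsymbol\mu+\boldsymbol\Lambda\boldsymbol\epsilon,\qquad \boldsymbol\Lambda=(\mathbf W'\mathbf M\mathbf W)^{-1}\mathbf W'\mathbf M,\qquad \boldsymbol\Lambda\boldsymbol\Lambda'=(\mathbf W'\mathbf M\mathbf W)^{-1}.$$
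By (10) with $v=0$, $\|\mathbf M\boldsymbol\mu\|\lesssim\sqrt nJ^{-p-1}$. Also $\mathbb E[\|\boldsymbol\Lambda\boldsymbol\epsilon\|^2|\mathbf X,\mathbf W]\lesssim\operatorname{tr}(\boldsymbol\Lambda\boldsymbol\Lambda')$. Thus $\|\widehat{\boldsymbol\gamma}-\boldsymbol\gamma_0\|=O_{\mathbb P}(r)$.

Finally, (9) and Lemma 4 with $\zeta_i=\|\mathbf w_i\|$ give $\sup_x\sum_i|\ell_i(x)|\,\|\mathbf w_i\|=O_{\mathbb P}(J^v)$. Insert these bounds and (10) into (8). ∎

### A.6 Proof of Theorem 1

**Step 1: Construction of $\mathbf N$.** All moments and distributions in this step are conditional on $\mathbf X$. Let $L=m^{1/\nu}$. Let $\epsilon_i^-$ be $\epsilon_i\mathbb 1(|\epsilon_i|\le L)$ minus its mean, and let $\epsilon_i^+=\epsilon_i-\epsilon_i^-$. Since $\epsilon_i$ is centered and $\mathbb E[\epsilon_i^2\mathbb 1(|\epsilon_i|>L)]\lesssim L^{2-\nu}=L^2/m$,
$$\mathbb E|\epsilon_i^+|^\nu\lesssim1,\qquad\mathbb V[\epsilon_i^+]\lesssim L^2/m,\qquad|\mathbb V[\epsilon_i^-]-\sigma^2(x_i)|\lesssim L^2/m.\tag{11}$$

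In each bin, apply Lemma 2 with $\eta_i=\epsilon_i^-/(2L)$ and $\mathbf c_i=\boldsymbol\psi_i/\sqrt{p+1}$, using a separate set of $p+1$ adjoined normals as $\mathbf G_0$. Multiply the output by $2L\sqrt{(p+1)/m}$ and call the result $\mathbf g_j$. The construction is explicit, hence jointly measurable in $\mathbf X$ and its other inputs. The $\mathbf g_j$ are independent centered Gaussian vectors, with covariances
$$\frac{4(p+1)L^2}m\,\mathbf I+\frac1m\sum_{i\in I_j}\boldsymbol\psi_i\boldsymbol\psi_i'\,\mathbb V[\epsilon_i^-].\tag{12}$$

Let $\mathbf S_j=m^{-1/2}\sum_{i\in I_j}\boldsymbol\psi_i\epsilon_i$. Lemma 2 for the $\epsilon_i^-$, and Rosenthal's inequality applied coordinatewise for the $\epsilon_i^+$, give
$$m^{\nu/2}\,\mathbb E\|\mathbf S_j-\mathbf g_j\|^\nu\lesssim(L\log n)^\nu+m+L^\nu\lesssim m(\log n)^\nu.$$
Sum over $j$ and use Markov's inequality to get
$$\max_{j\le J}\|\mathbf S_j-\mathbf g_j\|=O_{\mathbb P}\big(n^{1/\nu}m^{-1/2}\log n\big)=O_{\mathbb P}(\delta\sqrt{\log n}).\tag{13}$$

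Stack the $\mathbf g_j$ into $\mathbf g$, and let $\widetilde{\boldsymbol\Sigma}$ be the covariance of $\widehat{\mathbf T}\mathbf g$. It is positive definite, by (12) and the full row rank of $\widehat{\mathbf T}$. Define
$$\mathbf N=\widetilde{\boldsymbol\Sigma}^{-1/2}\,\widehat{\mathbf T}\mathbf g .$$
This vector is standard normal given $\mathbf X$, and hence independent of $\mathbf X$.

**Step 2: The score.** We need two elementary facts. First, let $\mathbf C$ be a random matrix with $O(J)$ rows, independent of a standard normal vector $\mathbf N$. The Gaussian tail bound and a union bound over rows give
$$\|\mathbf C\mathbf N\|_\infty=O_{\mathbb P}(\|\mathbf C\|\sqrt{\log n}).\tag{14}$$
Second, symmetric matrices $\mathbf A,\mathbf B$ with eigenvalues in a fixed interval $[c,C]\subset(0,\infty)$ satisfy
$$\|\mathbf A^{-1}-\mathbf B^{-1}\|+\|\mathbf A^{1/2}-\mathbf B^{1/2}\|\lesssim\|\mathbf A-\mathbf B\|.\tag{15}$$
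For the inverses, use $\mathbf A^{-1}-\mathbf B^{-1}=\mathbf A^{-1}(\mathbf B-\mathbf A)\mathbf B^{-1}$. For the roots, any unit eigenvector $\mathbf e$ of $\mathbf A^{1/2}-\mathbf B^{1/2}$, with eigenvalue $\lambda$, satisfies $\mathbf e'(\mathbf A-\mathbf B)\mathbf e=\lambda\,\mathbf e'(\mathbf A^{1/2}+\mathbf B^{1/2})\mathbf e$.

By (4), (11), (12) and Lemma 3, $\|\widetilde{\boldsymbol\Sigma}-\boldsymbol\Sigma_0\|\lesssim L^2/m+\delta\lesssim\delta$ on $\mathcal E_n$. Since $\mathbf S=\widehat{\mathbf T}(\mathbf S_1',\dots,\mathbf S_J')'$,
$$\widehat{\mathbf Q}^{-1}\mathbf S-\boldsymbol\Gamma_0\mathbf N=\widehat{\mathbf Q}^{-1}\widehat{\mathbf T}\,(\mathbf S_j-\mathbf g_j)_{j\le J}+\big(\widehat{\mathbf Q}^{-1}\widetilde{\boldsymbol\Sigma}^{1/2}-\boldsymbol\Gamma_0\big)\mathbf N .$$
Bound the first term by (13) and Lemma 3(ii) and (iv). Bound the second by (14) and (15), noting that its matrix depends only on $\mathbf X$. With one more use of (14), we obtain
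$$\|\widehat{\mathbf Q}^{-1}\mathbf S-\boldsymbol\Gamma_0\mathbf N\|_\infty=O_{\mathbb P}(\delta\sqrt{\log n}),\qquad\|\boldsymbol\Gamma_0\mathbf N\|_\infty=O_{\mathbb P}(\sqrt{\log n}).\tag{16}$$

**Step 3: The variance estimator.** By (2), $r=o(m^{-1/2})$. Lemma 5 with $v=0$, Lemma 3(i) and (16) therefore give $\sup_x|\hat\mu(x)-\mu_0(x)|=O_{\mathbb P}(\sqrt{\log n/m})$. Markov's inequality gives $\max_i\|\mathbf w_i\|=O_{\mathbb P}(n^{1/\nu})$. Hence
$$\Delta:=\max_i|\hat\epsilon_i-\epsilon_i|=O_{\mathbb P}\big(\sqrt{\log n/m}+n^{1/\nu}r\big)=O_{\mathbb P}(\delta).$$

Let $\check{\boldsymbol\Sigma}=\mathbb E_n[\widehat{\mathbf b}(x_i)\widehat{\mathbf b}(x_i)'\epsilon_i^2]$. By (4) and Lemma 4 with $\zeta_i=z_i^k\epsilon_i^2$ for $0\le k\le2p$, we have $\|\check{\boldsymbol\Sigma}-\bar{\boldsymbol\Sigma}\|=O_{\mathbb P}(\delta)$. Since $|\hat\epsilon_i^2-\epsilon_i^2|\le\Delta\epsilon_i^2+\Delta+\Delta^2$, comparing quadratic forms gives
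$$\|\widehat{\boldsymbol\Sigma}-\check{\boldsymbol\Sigma}\|\le\Delta\|\check{\boldsymbol\Sigma}\|+(\Delta+\Delta^2)\|\widehat{\mathbf Q}\|=O_{\mathbb P}(\delta).$$
Lemma 3(iii) and (15) now yield
$$\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma_0\|=O_{\mathbb P}(\delta).\tag{17}$$

**Step 4: Studentization.** Let $\mathbf u=\widehat{\mathbf b}^{(v)}(x)/\|\widehat{\mathbf b}^{(v)}(x)\|$. This unit vector has at most $p+1$ nonzero entries, so $|\mathbf u'\mathbf a|\le\sqrt{p+1}\,\|\mathbf a\|_\infty$ for every $\mathbf a$. All bounds below are therefore uniform in $x$.

By Lemma 5, $\widehat{\mathbf w}'\widehat{\boldsymbol\gamma}-\mathbf w'\boldsymbol\gamma_0=O_{\mathbb P}(r+\|\widehat{\mathbf w}-\mathbf w\|)$. Lemmas 3(i) and 5, followed by (16) and (2), give
$$T_p(x)=\frac{\mathbf u'\widehat{\mathbf Q}^{-1}\mathbf S+O_{\mathbb P}\big(\sqrt m\,(r+\|\widehat{\mathbf w}-\mathbf w\|)\big)}{\|\widehat{\boldsymbol\Gamma}'\mathbf u\|}=\frac{\mathbf u'\boldsymbol\Gamma_0\mathbf N+o_{\mathbb P}(a_n^{-1})}{\|\widehat{\boldsymbol\Gamma}'\mathbf u\|}.$$
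Since $\mathbf N^\star$ is independent of $\mathbf D$, (14) and (17) give
$$\widehat Z_p(x;\mathbf N^\star)=\frac{\mathbf u'\boldsymbol\Gamma_0\mathbf N^\star+o_{\mathbb P}(a_n^{-1})}{\|\widehat{\boldsymbol\Gamma}'\mathbf u\|}.$$

Both numerators are $O_{\mathbb P}(\sqrt{\log n})$. By (17), the denominator is $\|\boldsymbol\Gamma_0'\mathbf u\|+O_{\mathbb P}(\delta)$, and $\|\boldsymbol\Gamma_0'\mathbf u\|\asymp1$. Replacing it by $\|\boldsymbol\Gamma_0'\mathbf u\|$ thus changes each ratio by $O_{\mathbb P}(\delta\sqrt{\log n})=o_{\mathbb P}(a_n^{-1})$. Since $Z_p(x;\mathbf N)=\mathbf u'\boldsymbol\Gamma_0\mathbf N/\|\boldsymbol\Gamma_0'\mathbf u\|$, part (i) follows. The event in part (ii) likewise has unconditional probability $o(1)$, so its conditional probability is $o_{\mathbb P}(1)$ by Markov's inequality.

Lastly, replacing $\widehat{\mathbf b}^{(v)}$ by $\mathbf T\widehat{\mathbf b}_0^{(v)}$ in the numerator changes $Z_p(x;\mathbf N)$ by
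$$\widehat{\mathbf b}_0^{(v)}(x)'(\mathbf T-\widehat{\mathbf T})'\boldsymbol\Gamma_0\mathbf N\big/\sqrt{\Omega(x)} .$$
By Lemma 3 and (14), this is $O_{\mathbb P}(\delta\sqrt{\log n})=o_{\mathbb P}(a_n^{-1})$ uniformly in $x$. The same bound holds with $\mathbf N^\star$ in place of $\mathbf N$. ∎
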